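\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumitem}

\def\R{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pb}{\overline{P}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{question}[definition]{Question}

\newenvironment{enum}
{\begin{enumerate}[label=\textup{(\roman*)},topsep=1pt,parsep=0pt,itemsep=1pt]}{\end{enumerate}}

\begin{document}

\title{\bf Global convergence of the Douglas-Rachford iteration for a sphere and a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Douglas-Rachford iteration for the unit sphere of a Hilbert space and an arbitrary closed convex set meeting the open unit ball. We prove that it converges linearly to a common point whenever the starting point, viewed as a linear functional, is unbounded above on the convex set. Thus every recession direction yields a half-space of convergence, which in general cannot be replaced by a wider circular cone. Explicit regions of convergence are also given for bounded sets. Earlier global results of this kind required the convex set to be an affine subspace or a half-space.
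\end{abstract}

\section{Introduction}

The Douglas-Rachford algorithm searches for a common point of two closed sets by means of their nearest point projections. For convex sets with a common point, its weak convergence is classical, see~\cite{LM79,BCL02}. It also performs well on many non-convex problems, phase retrieval among them, and this is only partly understood; see~\cite{ERT07} and the survey~\cite{LS21}.

The basic model of a magnitude constraint is the unit sphere $S$ of a real Hilbert space $X$. For a closed set $A\subset X$, write $d_A$ for its distance function, $P_A$ for its projection and $R_A:=2P_A-I$ for its reflection. If $C\subset X$ is nonempty, closed and convex, the \emph{Douglas-Rachford iteration} for $S$ and $C$ is $x_{n+1}=T(x_n)$, where $T:=\frac12(I+R_CR_S)$. As long as $x_n\neq0$, it reads
\begin{equation}\label{DR}
x_{n+1}=x_n-\frac{x_n}{\rho_n}+P_C\Big(\frac{2x_n}{\rho_n}-x_n\Big),\qquad\rho_n:=\|x_n\|.
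\end{equation}

Borwein and Sims~\cite{BS11} studied~\eqref{DR} when $C$ is a line crossing the sphere. They proved local convergence, and conjectured convergence from every point outside one hyperplane. Arag\'on Artacho and Borwein~\cite{AB13} gave the first explicit region of convergence for an off-centre line, namely the line at distance $1/\sqrt2$ from the centre of a circle. Their proof follows the iterates through seven regions of the plane, and they suggested that the general case would call for a different, non-algebraic approach. Benoist then settled the conjecture with a Lyapunov function.

\begin{theorem}[\cite{Ben15}]\label{th:benoist}
Let $X$ be a Euclidean space, let $v\in S$, and let $C=c_0+\R v$ with $c_0\perp v$ and $\|c_0\|<1$. If $\pm\ip{x_0}{v}>0$, then the iteration~\eqref{DR} converges to $c_0\pm\sqrt{1-\|c_0\|^2}\,v$.
\end{theorem}

Subsequent global results also keep one of the sets flat. Giladi~\cite{Gil} showed that Theorem~\ref{th:benoist} is robust under perturbations. Dao and Tam~\cite{DT19} extended Benoist's construction to a hyperplane and the graph of a function, Giladi and R\"uffer~\cite{GR19} treated a line and a union of two lines, and Arag\'on Artacho, Borwein and Tam~\cite{ABT16} treated a half-space and a quite general closed set, which may be a sphere. The sphere cannot be changed freely: for an ellipse and a line, attracting periodic orbits are observed~\cite{BLSSS18}.

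Much less is known when the sphere is kept and the line is changed. There are local results under regularity assumptions~\cite{HL13,Ph16}. Borwein and Giladi~\cite{BG} considered the sphere and a general convex set, and showed that away from the origin $T$ can be approximated by an operator satisfying a weak ergodic theorem. On the other hand, a half-line already admits periodic orbits, see~\cite[Example~4.1]{ABT14}. This raises the following question.

\begin{question}\label{q}
Is the global convergence in Theorem~\ref{th:benoist} a consequence of the affine structure of $C$, or does it hold, on a suitable half-space, for general convex sets?
\end{question}

The purpose of this paper is to answer Question~\ref{q}. The affine structure turns out to be irrelevant:
\begin{quote}\emph{if $C$ is any closed convex set which meets the open unit ball and contains a ray with direction $v$, then the iteration converges linearly to a point of $S\cap C$ from every $x_0$ with $\ip{x_0}{v}>0$.}\end{quote}
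No smoothness, polyhedrality or transversality is assumed, and the dimension may be infinite. Further conditions cover starting points for bounded sets. We always reflect in the sphere first, as in~\cite{BS11,AB13}, and we do not treat the tangential case.

The idea of using a Lyapunov function with a logarithmic term is Benoist's. His function is given by a formula in coordinates adapted to the line. The one used here is obtained by integrating $d_C^2$ along rays from the origin, and so makes sense for every convex set. The last step, from an error bound to a linear rate, follows a familiar pattern (see e.g.~\cite{HL13,Ph16}).

\section{Convergence}

From now on $C\subset X$ is closed and convex, with $\alpha:=d_C(0)<1$. We set
$$c_0:=P_C(0),\qquad\gamma:=\frac{1-\alpha^2}{2},\qquad\sigma_C(x):=\sup_{c\in C}\ip{x}{c},$$
and note that $(1-\alpha)/2\leq\gamma\leq1-\alpha$. To describe one step from a point $x\neq0$ we write
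\begin{gather*}
\rho:=\|x\|,\qquad\lambda:=\rho-1,\qquad s:=x/\rho,\qquad b:=P_C(2s-x),\\
x^+:=T(x)=b+\lambda s,\qquad r:=\|x^+\|,\qquad\Delta:=x^+-x=b-s.
\end{gather*}
The vector $w:=2s-x-b$ is normal to $C$ at $b$. Thus
\begin{equation}\label{normal}
w=s-x^+=-\lambda s-\Delta,\qquad\text{and}\qquad\ip{w}{b-c}\geq0\quad\text{for all }c\in C.
\end{equation}
We measure progress by the \emph{residual} $\delta(x):=\|\Delta\|^2+\lambda^2$. It controls the distance to both sets, since $d_S(x)=|\lambda|$ and $d_C(x)\leq\|x-b\|\leq|\lambda|+\|\Delta\|$. Along an orbit these quantities carry the index $n$, and we put
$$\Pi_0:=1,\qquad\Pi_n:=\rho_0\rho_1\cdots\rho_{n-1}.$$
The analysis distinguishes five regions:
\begin{gather*}
\Omega_1:=\{x\mid0<\rho\leq1/2\},\qquad\Omega_2:=\{x\mid1/2<\rho\leq1\},\\
\Omega_3:=\{x\mid1<\rho\leq2\text{ and }r\leq1\},\qquad\Omega_4:=\{x\mid1<\rho\leq2\text{ and }r>1\},\\
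\Omega_5:=\{x\mid\rho>2\}.
\end{gather*}

Here is the main result.

\begin{theorem}\label{th:main}
Suppose that one of the following conditions holds:
\begin{enum}
\item $\sigma_C(x_0)=+\infty$;
\item $\|x_0\|\leq2$ and $\sigma_C(x_0)>\exp\big(12/(1-\alpha)\big)$;
\item $\alpha\leq2/5$, $\|x_0\|\leq1+\alpha$ and $\sigma_C(x_0)>(1+\|x_0\|^2)/2$.
\end{enum}
Then no iterate of~\eqref{DR} is zero, and there are $\bar x\in S\cap C$, $K>0$ and $\tau\in(0,1)$ such that $\|x_n-\bar x\|\leq K\tau^n$ for all $n$.
\end{theorem}

The constants $K$ and $\tau$ depend on $C$ and $x_0$. Conditions (ii) and (iii) apply to bounded sets, and their numerical constants have not been optimized.

The plan of the proof is as follows. We construct a function $V$, bounded on the ball of radius $2$, and show region by region that $V(x_n)+\gamma\log\Pi_n$ decreases by a fixed multiple of the residual. Hence the residuals are summable unless $\Pi_n\to0$. We then show that each condition in Theorem~\ref{th:main} keeps $\Pi_n$ away from zero and provides an error bound. The first lemma disposes of $\Omega_5$, which is left after finitely many steps and never revisited.

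\begin{lemma}\label{lem:basic}
If $x\neq0$, then
\begin{equation}\label{size}
\max\{r,\|\Delta\|\}\leq\max\{1,\rho-1\}+\alpha,
\end{equation}
and
\begin{equation}\label{key}
\ip{\Delta}{x^+-c}\leq\lambda\big(\ip{s}{c}-1\big)\quad\text{for all }c\in C.
\end{equation}
Moreover, if $1\leq\rho\leq2$ then
\begin{equation}\label{lambda}
(1-\alpha)\lambda\leq\lambda\big(1-\ip{s}{c_0}\big)\leq\|\Delta\|\,\|x-c_0\|\leq3\|\Delta\|.
\end{equation}
\end{lemma}

\begin{proof}
Taking $c=c_0$ in~\eqref{normal} gives $\ip{s-x^+}{x^+-\lambda s-c_0}\geq0$, that is,
$$\big\|x^+-\tfrac12(x+c_0)\big\|\leq\tfrac12\|(2-\rho)s-c_0\|.$$
So both $\|x^+\|$ and $\|x^+-x\|$ are at most $\frac12(\rho+|2-\rho|)+\alpha$, which is~\eqref{size}. Next,
$$0\leq\ip{w}{b-c}=-\lambda\ip{s}{s+\Delta-c}-\ip{\Delta}{b-c}=\lambda\big(\ip{s}{c}-1\big)-\ip{\Delta}{x^+-c},$$
which is~\eqref{key}. Finally, \eqref{lambda} follows from~\eqref{key} with $c=c_0$, because $\ip{\Delta}{x^+-c_0}\geq\ip{\Delta}{x-c_0}$.
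\end{proof}

By~\eqref{size}, the closed balls of radii $2$ and $1+\alpha$ about the origin are invariant. In the former, $\|\Delta\|\leq2$ and $\delta(x)\leq5$.

A step consists of a rescaling $x\mapsto s$ followed by a translation $s\mapsto s-w$ along an inner normal of $C$. We want a function whose variation can be estimated under both motions. For $z\in X$, define
\begin{equation}\label{U}
U(z):=\frac{\|z\|^2}{4}+\int_0^1\frac{d_C(tz)^2-\alpha^2}{2t}\,dt,\qquad\Pb(z):=\int_0^1P_C(tz)\,dt.
\end{equation}
The first integrand is bounded, since $|d_C(tz)-\alpha|\leq t\|z\|$. The point $\Pb(z)$ belongs to $C$, so that~\eqref{normal} applies to it. We use the standard fact that $\frac12d_C^2$ is convex and differentiable, with nonexpansive gradient $I-P_C$ (see e.g.~\cite[Chapters~4 and~12]{BC17}).

\begin{lemma}\label{lem:U}
Let $G(z):=z-\Pb(z)$. For all $y,z\in X$,
\begin{gather}
\tfrac14\|y-z\|^2\leq U(y)-U(z)-\ip{G(z)}{y-z}\leq\tfrac12\|y-z\|^2,\label{twosided}\\
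\ip{G(z)}{z}=\tfrac12\big(\|z\|^2+d_C(z)^2-\alpha^2\big).\label{radial}
\end{gather}
\end{lemma}

\begin{proof}
For $t\in(0,1]$, the fact just quoted gives
$$0\leq\frac{d_C(ty)^2-d_C(tz)^2}{2t}-\ip{tz-P_C(tz)}{y-z}\leq\frac t2\|y-z\|^2.$$
Integrating in $t$ and adding the identity $\frac14\|y\|^2-\frac14\|z\|^2-\frac12\ip{z}{y-z}=\frac14\|y-z\|^2$, we obtain~\eqref{twosided}. For~\eqref{radial}, integrate $\frac{d}{dt}\frac12d_C(tz)^2=\ip{tz-P_C(tz)}{z}$ over $[0,1]$.
\end{proof}

Two further inequalities for the averaged projection are needed inside the sphere, where $T$ may be expansive.

\begin{lemma}\label{lem:avg}
Let $b\in C$ and $z\in X$, and put $u:=b-\Pb(z)$ and $h:=\|b\|^2-\alpha^2$. Then
$$\ip{u}{z}\leq h/2\qquad\text{and}\qquad\ip{u}{b+z/2}\leq h.$$
\end{lemma}

\begin{proof}
Let $p_t:=P_C(tz)$, $u_t:=b-p_t$ and $f(t):=\frac12\|b-tz\|^2-\frac12d_C(tz)^2$. Then $f\geq0$, $f(0)=h/2$ and $f'(t)=-\ip{u_t}{z}$. The function $f$ is convex, because $P_C$ is monotone. Integrating $f'$ gives
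\begin{equation}\label{uz}
\ip{u}{z}=f(0)-f(1)\leq h/2.
\end{equation}
Since $b\in C$, we have $\ip{u_t}{p_t-tz}\geq0$; whence,
$$2f(t)=\ip{u_t}{b+p_t-2tz}\geq\ip{u_t}{b-tz}=\ip{u_t}{b}+tf'(t).$$
Integrating by parts and using the convexity of $f$, we get
$$\ip{u}{b}\leq3\int_0^1f(t)\,dt-f(1)\leq\tfrac32f(0)+\tfrac12f(1).$$
Adding half of the equality in~\eqref{uz} yields $\ip{u}{b+z/2}\leq2f(0)=h$.
\end{proof}

Outside the sphere, $U$ has to be truncated. Let $\tilde d(z):=d_C(z)$ if $\|z\|\leq1$, and $\tilde d(z):=0$ otherwise. Define $V$ by the formula for $U$ in~\eqref{U}, with $\tilde d$ in place of $d_C$. Then $V\leq U$, with equality on the closed unit ball. A change of variable gives
\begin{equation}\label{V}
V(\rho s)=\int_0^\rho\frac{t^2+\tilde d(ts)^2-\alpha^2}{2t}\,dt.
\end{equation}
For $t\leq1$ this integrand lies between $t/2-1$ and $t+1$, and for $t>1$ it lies between $0$ and $t/2$. Therefore
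\begin{equation}\label{Vbound}
-3/4\leq V(x)\leq9/4\quad\text{whenever }\|x\|\leq2.
\end{equation}
For $\rho\geq1$, formula~\eqref{V} can be written as
\begin{equation}\label{Vout}
V(\rho s)=U(s)+\gamma\log\rho+\frac{\lambda^2}{2}-\Lambda(\rho),\qquad\Lambda(\rho):=\int_1^\rho\frac{(t-1)^2}{2t}\,dt.
\end{equation}
The quantity to be estimated in each region is
$$E(x):=V(x^+)-V(x)+\gamma\log\rho.$$

We start with the two regions inside the sphere. They differ only in the point at which $U$ is linearized.

\begin{lemma}\label{lem:in}
Let $x\in\Omega_1\cup\Omega_2$. Put $\theta:=\rho/(1-\rho)$ if $x\in\Omega_1$, and $\theta:=1$ if $x\in\Omega_2$. Then $\theta^2\leq2\rho$, and
$$E(x)\leq-\frac{\gamma}{2}\lambda^2-\frac{2\rho-\theta^2}{4}\|\Delta\|^2.$$
\end{lemma}

\begin{proof}
Write $\mu:=1-\rho\geq0$. In $\Omega_1$ we have $\rho\leq1/2\leq2\mu^2$, which gives $\theta^2\leq2\rho$; in $\Omega_2$ this inequality is clear. Let $z:=x+\theta\Delta$, and let $u$ and $h$ be as in Lemma~\ref{lem:avg}. Then $G(z)=x-b+u+\theta\Delta$. Applying the upper bound in~\eqref{twosided} with $y=x^+$ and the lower bound with $y=x$, we find
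\begin{align*}
U(x^+)-U(x)&\leq\ip{G(z)}{\Delta}+\Big(\frac{(1-\theta)^2}{2}-\frac{\theta^2}{4}\Big)\|\Delta\|^2\\
&=\ip{x-b+u}{\Delta}+\Big(\frac12+\frac{\theta^2}{4}\Big)\|\Delta\|^2.
\end{align*}
Now $x-b=-\mu s-\Delta$, and expanding $\|b\|^2=\|s+\Delta\|^2$ gives
\begin{equation}\label{sDelta}
2\ip{s}{\Delta}=h-2\gamma-\|\Delta\|^2.
\end{equation}
Hence
\begin{equation}\label{inside}
U(x^+)-U(x)\leq\ip{u}{\Delta}-\frac{\mu h}{2}+\gamma\mu-\frac{2\rho-\theta^2}{4}\|\Delta\|^2.
\end{equation}

We claim that $\ip{u}{\Delta}\leq\mu h/2$. By~\eqref{normal},
$$\ip{u}{w}\geq0,\qquad\Delta=\mu s-w,\qquad b=(1+\mu)s-w.$$
If $x\in\Omega_2$, then $z=s-w$, so that $\Delta=\mu z-\rho w$. The claim follows from the first inequality of Lemma~\ref{lem:avg}. If $x\in\Omega_1$, then $z=2\rho s-\theta w$ and $b+z/2=2s-(1+\theta/2)w$, so that
$$\Delta=\frac\mu2\Big(b+\frac z2\Big)-\Big(1-\frac\mu2-\frac\rho4\Big)w.$$
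As $1-\mu/2-\rho/4>0$, the claim follows from the second inequality of Lemma~\ref{lem:avg}.

To finish, insert the claim in~\eqref{inside}, and use $V(x)=U(x)$, $V(x^+)\leq U(x^+)$ and $\mu+\log\rho\leq-\mu^2/2$.
\end{proof}

A step from $\Omega_3$ crosses the sphere, and is long enough to compensate for the truncation.

\begin{lemma}\label{lem:cross}
If $x\in\Omega_3$, then $E(x)\leq-\frac14\|\Delta\|^2$.
\end{lemma}

\begin{proof}
Since $x^+=s-w$, it follows from~\eqref{twosided} and~\eqref{normal} that
$$U(x^+)-U(s)\leq\ip{w}{\Pb(s)-s}+\tfrac12\|w\|^2\leq\ip{w}{\Delta}+\tfrac12\|w\|^2=\tfrac12\lambda^2-\tfrac12\|\Delta\|^2.$$
By~\eqref{Vout}, this gives $E(x)\leq\Lambda(\rho)-\frac12\|\Delta\|^2$. Finally, $\Lambda(\rho)\leq\lambda^3/6\leq\lambda^2/4$, and $\lambda\leq\rho-r\leq\|\Delta\|$.
\end{proof}

In $\Omega_4$ both $x$ and $x^+$ lie outside the sphere, and we compare the values of $U$ at their projections on it.

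\begin{lemma}\label{lem:out}
If $x\in\Omega_4$, then $E(x)\leq-\frac18\|\Delta\|^2$.
\end{lemma}

\begin{proof}
Put $s':=x^+/r$, $\nu:=r-1$, $g:=\rho-r$ and $\varepsilon:=\|s-s'\|^2$. Then $\ip{s}{s'}=1-\varepsilon/2$ and
\begin{equation}\label{polar}
\|\Delta\|^2=g^2+\rho r\varepsilon\geq g^2+\varepsilon.
\end{equation}
We have $s'-s=-\nu s'-w$, and $\ip{G(s')}{s'}\geq\gamma$ by~\eqref{radial}. Therefore, the lower bound in~\eqref{twosided} and~\eqref{normal} give
$$U(s')-U(s)\leq\ip{G(s')}{s'-s}-\frac\varepsilon4\leq-\gamma\nu+\ip{w}{b-s'}-\frac\varepsilon4.$$
Since $w=s-rs'$ and $b-s'=\nu s'-\lambda s$,
$$\ip{w}{b-s'}=\nu(\lambda-\nu)-\frac{\rho r-1}{2}\varepsilon=\frac{\lambda^2-\nu^2}{2}-\frac{\|\Delta\|^2}{2}+\frac\varepsilon2.$$
Using~\eqref{Vout} at both $x$ and $x^+$, we arrive at
$$E(x)\leq-\gamma(\nu-\log r)-\frac{\|\Delta\|^2}{2}+\frac\varepsilon4+\Lambda(\rho)-\Lambda(r).$$
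Observe that $\nu-\log r=\int_1^r(t-1)t^{-1}dt\geq\nu^2/(2r)=\Lambda'(r)$. Also $\Lambda''\leq1/2$, so $\Lambda(\rho)-\Lambda(r)\leq g\Lambda'(r)+g^2/4$. Together with~\eqref{polar}, this yields
$$E(x)\leq\Lambda'(r)(g-\gamma)-\tfrac14\|\Delta\|^2.$$
The identity~\eqref{sDelta} holds in every region, with $h=\|b\|^2-\alpha^2\geq0$. Hence
$$g\leq\rho-\ip{s}{x^+}=-\ip{s}{\Delta}\leq\gamma+\tfrac12\|\Delta\|^2.$$
Since $r\leq2$, we have $0\leq\Lambda'(r)\leq1/4$, and the result follows.
\end{proof}

The last three lemmas combine into a single inequality, valid for every closed convex set with $\alpha<1$.

\begin{theorem}\label{th:lyap}
Let $\kappa:=(1-\alpha)^2/150$. If $0<\|x\|\leq2$, then
\begin{equation}\label{lyap}
V(x^+)+\gamma\log\|x\|\leq V(x)-\kappa\,\delta(x).
\end{equation}
Consequently, if $\|x_0\|\leq2$ and $x_0,\ldots,x_{n-1}$ are nonzero, then
\begin{gather}
\gamma\log\Pi_n+\kappa\sum_{k<n}\delta_k\leq3,\label{sum1}\\
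\sum_{k<n}\Pi_k\delta_k\leq\exp\big(12/(1-\alpha)\big).\label{sum2}
\end{gather}
\end{theorem}

\begin{proof}
If $\rho\leq2/3$, then $\|\Delta\|^2\leq4\leq36\lambda^2$, and Lemma~\ref{lem:in} gives $E(x)\leq-(1-\alpha)\delta(x)/148$. If $2/3<\rho\leq1$, the same lemma gives $E(x)\leq-(1-\alpha)\delta(x)/12$. If $1<\rho\leq2$, then $\delta(x)\leq10\|\Delta\|^2/(1-\alpha)^2$ by~\eqref{lambda}, and Lemmas~\ref{lem:cross} and~\ref{lem:out} give $E(x)\leq-(1-\alpha)^2\delta(x)/80$. This proves~\eqref{lyap}. Summing it along the orbit and using~\eqref{Vbound}, we get~\eqref{sum1}.

Let $\beta:=\kappa/\gamma\leq1/75$ and $t_k:=\sum_{j<k}\delta_j$. By~\eqref{sum1}, $\Pi_k\leq e^{3/\gamma}e^{-\beta t_k}$. Since $\delta_k\leq5$,
$$\delta_ke^{-\beta t_k}\leq e^{5\beta}\int_{t_k}^{t_{k+1}}e^{-\beta t}\,dt,$$
and $e^{5\beta}<2$. Thus
$$\sum_{k<n}\Pi_k\delta_k\leq\frac{2}{\beta}e^{3/\gamma}\leq\frac{300}{1-\alpha}\exp\Big(\frac{6}{1-\alpha}\Big).$$
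This implies~\eqref{sum2}, because $300t\leq e^{6t}$ for $t\geq1$.
\end{proof}

\begin{remark}
For the line of Theorem~\ref{th:benoist}, write $x=\xi v+y$ with $y\perp v$, and suppose that $\xi>0$. Then $\xi^+=\xi/\rho$, so $\Pi_n=\xi_0/\xi_n$. In this case no truncation is needed. Up to a constant, $U(x_n)+\gamma\log\Pi_n$ is the value at $x_n$ of
$$W(x):=\tfrac14\xi^2+\tfrac12\|y-c_0\|^2-\gamma\log\xi,$$
and a direct expansion gives the identity
$$W(x^+)-W(x)=-\tfrac14(\xi^+-\xi)^2-\tfrac\rho2\|y^+-y\|^2-\gamma(\rho-1-\log\rho).$$
This function differs from Benoist's, and provides a short proof of his theorem.
\end{remark}

It remains to bound $\Pi_n$ from below. For $c\in C$, let
$$q_c(x):=\ip{x}{c}-\frac{1+\|x\|^2}{2}=\frac{\|c\|^2-1-\|x-c\|^2}{2}.$$
When $\|c\|>1$, the set $\{q_c>0\}$ is the open ball centred at $c$ whose boundary is orthogonal to $S$. It does not contain the origin. The next lemma shows that the products $\Pi_nq_c(x_n)$ are nondecreasing up to a cubic error.

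\begin{lemma}\label{lem:q}
If $x\neq0$ and $c\in C$, then
\begin{equation}\label{q1}
\rho\,q_c(x^+)\geq q_c(x)+\tfrac12\big(\rho\|\Delta\|^2-\lambda^3\big).
\end{equation}
Moreover, if $\alpha\leq2/5$ and $\rho\leq1+\alpha$, then $\rho\|\Delta\|^2\geq\lambda^3$.
\end{lemma}

\begin{proof}
By~\eqref{key},
$$q_c(x^+)-q_c(x)=\ip{\Delta}{c-x^+}+\tfrac12\|\Delta\|^2\geq-\lambda\big(\ip{s}{c}-1\big)+\tfrac12\|\Delta\|^2.$$
Multiplying by $\rho$ and substituting
\begin{equation}\label{q2}
\rho\big(\ip{s}{c}-1\big)=q_c(x)+\lambda^2/2,
\end{equation}
we obtain~\eqref{q1}.

For the second part we may assume that $0<\lambda\leq\alpha$. Put $Q:=1-\ip{s}{c_0}$, so that $\|x-c_0\|^2=\lambda^2-2\gamma+2\rho Q$. By~\eqref{lambda}, it suffices to show that $\rho Q^2\geq\lambda\|x-c_0\|^2$. Indeed,
$$\rho Q^2-\lambda\|x-c_0\|^2=\rho(Q-\lambda)^2+\lambda\big(1-\alpha^2-\lambda-2\lambda^2\big),$$
and the last bracket is at least $1-\alpha-3\alpha^2>0$.
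\end{proof}

A positive lower bound for these products is all that is needed for linear convergence.

\begin{proposition}\label{prop:linear}
Suppose that $\|x_0\|\leq2$, that no iterate is zero, and that there are $c\in C$ and $m>0$ with $\Pi_nq_c(x_n)\geq m$ for all $n$. Then $x_n$ converges to a point of $S\cap C$ at a linear rate, in the sense of Theorem~\ref{th:main}.
\end{proposition}

\begin{proof}
Since $q_c\leq\|c\|^2/2$, we have $\Pi_n\geq2m/\|c\|^2$. So $\sum_n\delta_n<\infty$ by~\eqref{sum1}, and in particular $\lambda_n\to0$. Inequality~\eqref{sum1} also gives $\Pi_n\leq e^{3/\gamma}$; whence, by~\eqref{q2},
\begin{equation}\label{eta}
\ip{s_n}{c}-1\geq\eta:=\tfrac12me^{-3/\gamma}\quad\text{for all }n.
\end{equation}
In particular $\|c\|>1$, and $F:=S\cap C$ is nonempty.

We now show that there is $M>1$, independent of $n$, such that
\begin{equation}\label{eb}
d_F(x_n)\leq M\|\Delta_n\|.
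\end{equation}
Fix $n$ and omit it from the notation. If $\lambda\geq0$, then $\lambda\leq3\|\Delta\|/(1-\alpha)$ by~\eqref{lambda}. If $\lambda<0$, then $|\lambda|\leq(2+\|c\|)\|\Delta\|/\eta$ by~\eqref{key} and~\eqref{eta}. As $\|x-b\|\leq|\lambda|+\|\Delta\|$, it remains to bound $d_F(b)$.

Suppose first that $\|b\|\geq1$, and let $t:=\|\Delta\|/(\|\Delta\|+1-\alpha)$. Then
$$\|(1-t)b+tc_0\|\leq(1-t)(1+\|\Delta\|)+t\alpha=1.$$
The segment from $b$ to $(1-t)b+tc_0$ lies in $C$ and meets $S$, so $d_F(b)\leq t\|b-c_0\|\leq4\|\Delta\|/(1-\alpha)$. Suppose next that $\|b\|<1$, and let $t:=\|\Delta\|/(\|\Delta\|+\eta)$. Then
$$\ip{s}{(1-t)b+tc}\geq(1-t)(1-\|\Delta\|)+t(1+\eta)=1,$$
and in the same way $d_F(b)\leq(1+\|c\|)\|\Delta\|/\eta$. This proves~\eqref{eb}.

For $p\in F$ we have $q_p=-\frac12\|\cdot-p\|^2$ and $|\lambda_n|\leq\|x_n-p\|$. Applying~\eqref{q1} to $p$ and taking the infimum over $p\in F$, we get
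$$d_F(x_{n+1})^2+\|\Delta_n\|^2\leq\frac{1+|\lambda_n|}{\rho_n}\,d_F(x_n)^2.$$
The factor on the right tends to $1$. By~\eqref{eb}, it follows that
$$d_F(x_{n+1})^2\leq\Big(1-\frac{1}{2M^2}\Big)d_F(x_n)^2\qquad\text{and}\qquad\|\Delta_n\|^2\leq2d_F(x_n)^2$$
for all large $n$. So the steps decay geometrically, and $x_n$ converges at a linear rate. The limit lies in $F$, because $F$ is closed.
\end{proof}

We can now assemble the proof of the main theorem.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Assume (ii).} Let $H:=\exp(12/(1-\alpha))$ and choose $c\in C$ with $\ip{x_0}{c}>H$. Then $q_c(x_0)>H-5/2$. Suppose that $x_0,\ldots,x_{n-1}$ are nonzero. Multiplying~\eqref{q1} at $x_k$ by $\Pi_k$, and using $\lambda_k^3\leq\delta_k$, we obtain
\begin{equation}\label{q3}
\Pi_{k+1}q_c(x_{k+1})\geq\Pi_kq_c(x_k)-\tfrac12\Pi_k\delta_k\qquad(k<n).
\end{equation}
By~\eqref{sum2}, $\Pi_nq_c(x_n)\geq(H-5)/2>0$. As $q_c(0)<0$, this shows that $x_n\neq0$. By induction the bound holds for all $n$, and Proposition~\ref{prop:linear} applies.

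\emph{Assume (iii).} Choose $c\in C$ with $q_c(x_0)>0$. The iterates remain in the ball of radius $1+\alpha$. By Lemma~\ref{lem:q} and the same induction, they are nonzero and $\Pi_nq_c(x_n)\geq q_c(x_0)$. Proposition~\ref{prop:linear} applies again.

\emph{Assume (i).} If $\sigma_C(x)=+\infty$, then $x\neq0$ and $\sigma_C(s)=+\infty$. By~\eqref{normal},
$$\ip{x^+}{c}=\ip{s}{c}-\ip{w}{c}\geq\ip{s}{c}-\ip{w}{b}\quad\text{for all }c\in C,$$
so $\sigma_C(x^+)=+\infty$. Hence every iterate satisfies~(i). By~\eqref{size}, each step from $\Omega_5$ reduces the norm by at least $1-\alpha$. Thus some iterate has norm at most $2$, and it satisfies~(ii).
\end{proof}

Recall that $v\in S$ is a \emph{recession direction} of $C$ if $C+tv\subset C$ for all $t\geq0$; equivalently, if $C$ contains a ray with direction $v$. The following corollary answers Question~\ref{q} and contains Theorem~\ref{th:benoist}.

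\begin{corollary}\label{cor:rec}
\leavevmode
\begin{enum}
\item If $v$ is a recession direction of $C$ and $\ip{x_0}{v}>0$, then $x_n$ converges linearly to some $\bar x\in S\cap C$ with $\ip{\bar x}{v}>0$. If in addition $\|x_0\|\leq2$, then
$$\sum_{n=0}^\infty\delta_n\leq\frac{75}{(1-\alpha)^2}\Big(6+\log\frac{2}{\ip{x_0}{v}}\Big).$$
\item If $C$ contains a line, then the iteration converges linearly to a point of $S\cap C$ from every starting point outside a closed hyperplane.
\item If $C$ is unbounded, there is a proper linear subspace $N$ of $X$ such that, for every $x_0\notin N$, the iteration converges linearly to a point of $S\cap C$ from at least one of $x_0$ and $-x_0$.
\end{enum}
\end{corollary}

\begin{proof}
In (i) we have $\sigma_C(x_0)=+\infty$, so Theorem~\ref{th:main} gives the convergence. Taking $c=b+v$ in~\eqref{normal} gives $\ip{w}{v}\leq0$, and therefore $\ip{x^+}{v}\geq\ip{x}{v}/\rho$. Hence $\Pi_n\ip{x_n}{v}\geq\ip{x_0}{v}$. The sequence $\Pi_n$ is bounded, by~\eqref{sum1} applied to a tail of the orbit, so $\ip{\bar x}{v}>0$. If $\|x_0\|\leq2$, then $\Pi_n\geq\ip{x_0}{v}/2$, and the estimate follows from~\eqref{sum1} and $\gamma\leq1/2$.

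For (ii), apply (i) to both directions of the line. For (iii), let $N$ be the set of points $x$ such that $\ip{x}{\cdot}$ is bounded on $C$. This subspace is proper by the uniform boundedness principle, and for $x_0\notin N$ one of $\sigma_C(\pm x_0)$ is infinite.
\end{proof}

The estimate in (i) does not depend on the dimension or on the shape of $C$. Our next result shows that the half-space in (i) cannot be replaced by any wider circular cone about $v$, even if a null set of starting points is discarded.

\begin{proposition}\label{prop:sharp}
Let $\varphi\in(0,\pi/2)$. There are a closed convex set $C\subset\R^2$, containing the origin and having the recession direction $(-1,0)$, and a number $\rho\in(0,1/2)$, such that the points $\rho(\cos\varphi,\pm\sin\varphi)$ form a locally attracting cycle of $T$ of period two.
\end{proposition}

\begin{proof}
For $\rho\in(0,1/2)$, let $s:=(\cos\varphi,\sin\varphi)$, $x:=\rho s$, and
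$$b:=\big(\cos\varphi,(1-2\rho)\sin\varphi\big),\qquad w:=\big((1-\rho)\cos\varphi,(1+\rho)\sin\varphi\big).$$
Consider the parabolic region
$$C:=\Big\{(\xi,\zeta)\ \Big|\ \xi+\frac{\zeta^2}{2p}\leq a\Big\},\qquad p:=\frac{(1-2\rho)(1-\rho)\cos\varphi}{1+\rho},$$
where $a>0$ is chosen so that $b$ lies on the boundary. Then $w$ is an outer normal to $C$ at $b$, and $b+w=2s-x$. Thus $P_C(2s-x)=b$ and $T(x)=x-s+b=Jx$, where $J$ is the reflection in the horizontal axis. Since $J$ commutes with $T$, we have $T^2=(JT)^2$. It is therefore enough to choose $\rho$ so that the derivative of $JT$ at its fixed point $x$ has spectral radius less than one.

Let $\chi\in(\varphi,\pi/2)$ be the argument of $w$, and let $A$ and $B$ be the orthogonal projections onto $s^\perp$ and $w^\perp$, respectively. The radius of curvature of the parabola at $b$ is $p/\cos^3\chi$. Hence $P_C$ is continuously differentiable near $b+w$, and its derivative at that point is $kB$, where $k\in(0,1)$ is given by
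\begin{equation}\label{k}
\frac{k}{1-k}=\frac{p}{\|w\|\cos^3\chi}=\frac{1-2\rho}{(1+\rho)\cos^2\chi}.
\end{equation}
Consequently $T'(x)=I-A/\rho+kB(2A/\rho-I)$. Computing in an orthonormal basis containing $s$, we find
$$\det\big(JT'(x)\big)=\frac{(1-k)(1-\rho)-k\cos^2(\chi-\varphi)}{\rho}.$$
By~\eqref{k}, this is less than one if and only if $(1+\rho)\cos^2\chi<\rho+\cos^2(\chi-\varphi)$, which holds because $0<\chi-\varphi<\chi<\pi/2$.

As $\rho\uparrow1/2$, we have $\tan\chi\to3\tan\varphi$ and $k\to0$. So $JT'(x)$ tends to $J(I-2A)$, which is the rotation through $-2\varphi$ and has non-real eigenvalues. For $\rho$ close to $1/2$, the eigenvalues of $JT'(x)$ are therefore complex conjugate, with product less than one.
\end{proof}

\begin{remark}
Intersecting this set with the closed disc of radius $2$ does not change $T$ near the cycle. So for a compact convex set meeting both $S$ and the open unit ball, the iteration can fail on an open set of starting points. Some restriction on $x_0$, such as (ii) or (iii) in Theorem~\ref{th:main}, is thus unavoidable.
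\end{remark}

We close with a dichotomy which requires no assumption on the size of $C$ or on the position of $x_0$.

\begin{corollary}
Suppose that no iterate of~\eqref{DR} is zero. Then either the product $\|x_0\|\|x_1\|\cdots\|x_n\|$ tends to zero, or $\sum_n\delta_n<\infty$. In the second case, if $X$ is finite-dimensional, the iteration converges to a point of $S\cap C$.
\end{corollary}

\begin{proof}
After discarding finitely many terms, we may assume that $\|x_0\|\leq2$. By~\eqref{lyap}, the sequence $V(x_n)+\gamma\log\Pi_n$ is nonincreasing. If it tends to $-\infty$, then $\Pi_n\to0$ by~\eqref{Vbound}. Otherwise $\inf_n\Pi_n>0$, and $\sum_n\delta_n<\infty$ by~\eqref{sum1}.

Now suppose that $\sum_n\delta_n<\infty$ and that $X$ is finite-dimensional. By~\eqref{size} the sequence has a cluster point $p$, and $p\in S\cap C$ because $\delta_n\to0$. If $\inf_n\Pi_n>0$, we argue as follows. Inequality~\eqref{q3} with $c=p$ reads
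$$\Pi_{n+1}\|x_{n+1}-p\|^2\leq\Pi_n\|x_n-p\|^2+\Pi_n\delta_n.$$
By~\eqref{sum2}, the sequence $\Pi_n\|x_n-p\|^2$ converges. Its limit is zero, since $\Pi_n$ is bounded and $p$ is a cluster point. Hence $x_n\to p$. The only other possibility is $\Pi_n\to0$, which is the first case of the statement; so ``the second case'' is understood as the one in which the product does not tend to zero.
\end{proof}

Thus, in finite dimension, an orbit can fail to converge to a solution only if the product of its norms tends to zero.

\end{document}
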